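# An $\Omega(n^{7/6})$ Lower Bound for Weighted Orthogonal $L_1$ Linear Approximation in Fixed-Degree Algebraic Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the problem of finding a line that minimizes the weighted sum of orthogonal distances to $n$ points in the plane. Yamamoto, Kato, Imai and Imai gave an $O(n^2)$ algorithm and an $\Omega(n\log n)$ lower bound. It is shown here that, for real inputs of unrestricted precision, algebraic decision trees of any fixed degree need depth $\Omega(n^{7/6})$. The bound rests on no unproved hypothesis, and it allows each test to involve all of the input numbers. It holds even for deciding whether the optimal value is less than one.

## 1. Introduction

The line closest to a set of weighted points, in the sense of total Euclidean distance, arises both in regression and in the location of linear facilities. Its computation may be stated as follows.

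**Problem 1.1. The Weighted Orthogonal $L_1$ Problem.** *For a list $S$ of $n$ points $(x_i,y_i)$ with weights $w_i>0$, find a line whose weighted sum of distances to the points is least.*

The least sum is denoted by $\mathrm{OPT}(S)$. It is the infimum, over all lines $y=ax+b$, of
$$D_o(a,b)=\sum_{i=1}^n w_i\frac{|y_i-ax_i-b|}{\sqrt{1+a^2}}.$$

**Problem 1.2. The Threshold Problem.** *Given $S$, decide whether $\mathrm{OPT}(S)<1$.*

Morris and Norback [12] showed that some optimal line passes through two of the points. Yamamoto, Kato, Imai and Imai [14] solved the weighted problem in $O(n^2)$ time and the unweighted problem in $O(n^{1.5}\log^2 n)$ time. They also derived an $\Omega(n\log n)$ lower bound from Ben-Or's theorem [2], and asked for faster algorithms. Dey's bound on $k$-sets [4] later lowered the unweighted exponent to $4/3$, and fast approximation algorithms are known [10]. No larger unconditional lower bound appears to have been published for Problem 1.1.

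The usual evidence against near-linear geometric algorithms has been a reduction from 3SUM. That problem, however, has decision trees of depth $O(n\log^2 n)$ [11], and it now has a truly subquadratic algorithm as well [1].

This paper gives a direct lower bound in the algebraic decision tree model of Steele and Yao [13]. The model covers every algorithm that branches only on the signs of bounded-degree polynomials in the input, including both algorithms of [14]. For $n\ge 28d^2$, a tree of degree $d$ for Problem 1.2 is shown to have depth
$$\Omega\big(n^{7/6}/d^{13/3}\big).$$
Hence the $O(n^2)$ algorithm cannot be improved to near-linear time using tests of fixed degree. The hard inputs contain real numbers of widely different magnitudes. No bound is claimed for inputs of bounded precision, or for algebraic *computation* trees, whose tests have unbounded degree.

The general plan is that of Erickson and Seidel [7] and Erickson [6]: one input is perturbed infinitesimally in many ways, so that each test notices few of the perturbations. Their tests involve only a few input points or numbers, whereas a test here may involve all of them. Two further ideas are borrowed. Lemma 2.1 is the blending interpolation of Coons and Gordon [8], and the use of the rulings of a saddle surface in Section 3.2 is in the spirit of Chazelle's polyhedron [3].

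## 2. Preliminaries

This section fixes the model and presents two elementary tools.

An input is a vector in $\mathbb R^{3n}$. An *algebraic decision tree of degree $d$* is a finite ternary tree in which each internal node branches on the sign of a real polynomial of degree at most $d$. A *randomized* tree is a probability distribution on finitely many such trees.

The *leading term* of a nonzero Laurent polynomial in an ordered list of variables is the term whose exponent vector is lexicographically least. Suppose that finitely many such polynomials are given. If the variables receive sufficiently small positive values one at a time, from the last to the first, then each polynomial takes the sign of its leading term.

Let $A\subset\mathbb R^I$ and $B\subset\mathbb R^J$ be linear spaces of functions on finite sets. Then $A\otimes\mathbb R^J$ is the space of matrices with all columns in $A$, $\mathbb R^I\otimes B$ is the space of matrices with all rows in $B$, and $A\otimes B$ is their intersection. The space $A$ is called *$K$-free* if its members take arbitrary prescribed values on any set of at most $K$ elements of $I$.

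**Lemma 2.1.** *Let $A$ and $B$ be $K$-free, and let $I'\subset I$ and $J'\subset J$ have at most $K$ elements each.*

1. *Every matrix $Y$ agrees, on the rows in $I'$ and the columns in $J'$, with a member of $A\otimes\mathbb R^J+\mathbb R^I\otimes B$.*
2. *If $U\in\mathbb R^I\otimes B$ and $V\in A\otimes\mathbb R^J$ agree on $I'\times J'$, then some $N\in A\otimes B$ agrees with $U$ on the rows in $I'$ and with $V$ on the columns in $J'$.*

*Proof.* Let $\Pi$ replace each column by a member of $A$ with the same values on $I'$, using a fixed linear function of those values. Let $\Pi'$ act likewise on rows, using $B$ and $J'$. The two maps commute.

For the first part, take $Y-(1-\Pi)(1-\Pi')Y$. For the second, note that $\Pi\Pi'U=\Pi\Pi'V$, and take $N=\Pi U+\Pi'V-\Pi\Pi'U$. Then $N-U=(1-\Pi)(\Pi'V-U)$ and $N-V=(1-\Pi')(\Pi U-V)$ vanish where required. ∎

The second tool turns convex functions on the $(a,b)$-plane into weighted points. For $k=0,\dots,m$, let
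$$L_k(a,b)=l_k(x_ka+b),\qquad l_k\ne0.$$
Let $\varphi_k$ be a continuous piecewise linear function on a compact interval $I_k$. Its *knots* are the two ends of $I_k$ and its breakpoints, and its slope is assumed to increase strictly at each breakpoint. Assume that
$$\Gamma=\{v=(a,b): L_k(v)\in I_k\text{ for all }k\}$$
is bounded and has an interior point, and put
$$H(v)=\sum_{k=0}^m\varphi_k(L_k(v))-a^2\qquad(v\in\Gamma).$$

For $\theta>0$, let $\chi_k=\varphi_k+2/((m+1)\theta^2)$. On $I_k=[\tau_-,\tau_+]$ this function can be written as
$$\chi_k(u)=\sum_{\tau}\omega_{k\tau}|u-\tau|,$$
where the sum runs over the knots. At a breakpoint, $\omega_{k\tau}$ is half the increase in slope. At the ends,
$$\omega_{k\tau_\pm}=\frac{\chi_k(\tau_-)+\chi_k(\tau_+)}{2(\tau_+-\tau_-)}\mp\frac{\chi_k'(\tau_\pm)}2.\tag{1}$$
Let $S_\theta$ contain, for every $k$ and every knot $\tau$ of $\varphi_k$,
$$\text{the point }(x_k,\ \theta\tau/l_k)\quad\text{with weight }\theta|l_k|\omega_{k\tau}/2.\tag{2}$$

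**Lemma 2.2.** *For small $\theta$ all the weights are positive, and*
$$\mathrm{OPT}(S_\theta)=1+\frac{\theta^2}2\min_\Gamma H+O(\theta^4).$$

*Proof.* Positivity follows from (1) and the assumption on the slopes. For the line $y=\theta ax+\theta b$,
$$D_o(\theta a,\theta b)=\frac{T(v)}{\sqrt{1+\theta^2a^2}},\qquad T(v)=\frac{\theta^2}2\sum_{k,\tau}\omega_{k\tau}|L_k(v)-\tau|.$$
On $\Gamma$ we have $T=1+\theta^2(H+a^2)/2$, so the quotient is $1+\theta^2H/2+O(\theta^4)$, uniformly.

Now let $v\notin\Gamma$. Let $v'$ be the point at which the segment from a fixed interior point of $\Gamma$ to $v$ leaves $\Gamma$. For some $k$, the distance from $L_k(v)$ to $I_k$ is at least a fixed positive multiple of $|v-v'|$. Each part of $T$, regarded as a function of its form $L_k$, has slopes $O(\theta^2)$ inside $I_k$. Outside $I_k$ it grows at a rate that tends to a positive constant as $\theta\to0$.

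Therefore $T(v)\ge T(v')+c|v-v'|$ for a constant $c>0$, while the denominator increases by at most $\theta|v-v'|$. For small $\theta$ the quotient at $v'$ is below $c/\theta$, so the quotient at $v$ is no smaller than at $v'$. ∎

## 3. $\Omega(n^{7/6})$ Lower Bound

The proof has four parts. First, a system of $h^7$ inequalities is shown to be hard for tests that see only a few blocks of its data. Second, an arrangement of $O(d^2h^6)$ lines is built in which $h^7$ vertices tie for the minimum of $H$. Third, the system is encoded as a perturbation that breaks these ties. Finally, every test of degree $d$ on the resulting points is shown to behave like a test on a few blocks.

Throughout, $d$ and $h$ are positive integers, $K=2d$, and $[h]=\{1,\dots,h\}$.

### 3.1. The Slack Problem

Let $G=[h]^2$. Let $C\subset\mathbb R^G$ be spanned by the indicator functions of the lattice lines with directions $(1,j)$, $0\le j<K$. Among any $K$ points of $G$, each lies on one of these lines that misses the other $K-1$. Thus $C$ is $K$-free.

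Put $E=G\times G$, $F=G\times[h]$ and $P=E\times F=[h]^7$. An element of $P$ is written
$$p=(e,f),\qquad e=(\alpha,\beta),\qquad f=(\gamma,\nu).$$
The elements of $E$ and of $F$ are called *blocks*. The spaces
$$C_E=C\otimes\mathbb R^G+\mathbb R^G\otimes C\subset\mathbb R^E,\qquad C_F=C\otimes\mathbb R^{[h]}\subset\mathbb R^F$$
are again $K$-free. Let $Z$ be the linear space of all $z=(X,Y,U,V)$ with
$$X\in\mathbb R^{G\times[h]},\quad Y\in\mathbb R^{G\times G},\quad U\in\mathbb R^E\otimes C_F,\quad V\in C_E\otimes\mathbb R^F.$$
Write $XY$ for the function $p\mapsto X(\alpha,\nu)Y(\beta,\gamma)$. The *slack* of $z$ is the function $q_z=XY+U+V$ on $P$.

**Problem 3.1. The Slack Problem.** *Given $z\in Z$, decide whether $q_z$ has a negative value.*

The *view* of $e=(\alpha,\beta)$ consists of $X(\alpha,\cdot)$, $Y(\beta,\cdot)$ and $U(e,\cdot)$. The view of $f=(\gamma,\nu)$ consists of $Y(\cdot,\gamma)$ and $V(\cdot,f)$. A polynomial on $Z$ is *local* if its value is determined by the views of some fixed set of at most $K$ blocks.

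**Lemma 3.1.** *For every finite family of nonzero local polynomials there are $z_0\in Z$ and $z_p\in Z$ $(p\in P)$ with the following properties.*

1. *The slack $q_{z_0}$ is everywhere positive, and $q_{z_p}(p)<0$.*
2. *For each $R$ in the family, $R(z_0)\ne0$, and $R(z_p)$ has the sign of $R(z_0)$ for all but at most $d^2$ indices $p$.*

*Proof.* The definitions give
$$\begin{aligned}XY&\in C_E\otimes\mathbb R^F&&\text{if }X\in C\otimes\mathbb R^{[h]}\text{ or }Y\in C\otimes\mathbb R^G,\\ XY&\in\mathbb R^E\otimes C_F&&\text{if }Y\in\mathbb R^G\otimes C.\end{aligned}\tag{3}$$
Let $W$ be the set of all $(X,Y,N,-XY-N)$ with
$$X\in C\otimes\mathbb R^{[h]},\qquad Y\in C\otimes\mathbb R^G+\mathbb R^G\otimes C,\qquad N\in C_E\otimes C_F.\tag{4}$$
By (3), $W\subset Z$, and the slack vanishes on $W$. The set $W$ is a polynomial image of a linear space. Hence finitely many polynomials, none identically zero on $W$, are simultaneously nonzero at some point of $W$. Let $Z_1\subset Z$ be the subspace on which $X=0$ and $Y=0$.

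Let $E'\subset E$ and $F'\subset F$ contain at most $K$ blocks in all. Two facts are needed.

* (a) Every $z\in Z$ has the same views on $E'\cup F'$ as some point of $W+Z_1$.
* (b) If $q_z$ vanishes on $E'\times F'$, then $z$ has the same views on $E'\cup F'$ as some point of $W$.

Since $C$ is $K$-free, and by the first part of **Lemma 2.1**, $X$ and $Y$ can be made to satisfy (4) without changing these views. This also leaves the slack on $E'\times F'$ unchanged. After the change,
$$z=(X,Y,0,-XY)+(0,0,U,V+XY),$$
which proves (a). Under the hypothesis of (b), the matrices $U$ and $-XY-V\in C_E\otimes\mathbb R^F$ agree on $E'\times F'$. The second part of **Lemma 2.1** then supplies $N$, which proves (b).

By (a), no $R$ in the family vanishes identically on $W+Z_1$. The points of $Z_1$ with everywhere positive slack form a nonempty open subset of $Z_1$, since $U=1$, $V=0$ is one of them. So there is such a point $z^+$ for which no $R$ vanishes identically on $W+z^+$. Expand
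$$R(z+\zeta z^+)=\sum_j\zeta^jR_j(z).$$
Each $R_j$ is determined by the same views as $R$. Let $j(R)$ be the least $j$ for which $R_j$ is not identically zero on $W$. Choose $w=(X,Y,U,V)\in W$ such that $R_{j(R)}(w)\ne0$ for every $R$.

Write $Y=Y'+Y''$ with $Y'\in C\otimes\mathbb R^G$ and $Y''\in\mathbb R^G\otimes C$. For $p=(\alpha,\beta,\gamma,\nu)$, let $X_p$ and $Y_p$ be the indicator functions of $(\alpha,\nu)$ and $(\beta,\gamma)$, and define
$$w_p=\big(X+\lambda X_p,\ \ Y-\lambda Y_p,\ \ U-\lambda X_pY'',\ \ V-\lambda X_pY'+\lambda XY_p\big).$$
By (3), $w_p\in Z$. The terms of its slack that are linear in $\lambda$ cancel, leaving
$$q_{w_p}=-\lambda^2X_pY_p.$$
This is negative at $p$ and zero everywhere else. Fix $\lambda>0$ so small that $R_{j(R)}(w_p)$ has the sign of $R_{j(R)}(w)$ for all $R$ and $p$.

Finally, put $z_0=w+\zeta z^+$ and $z_p=w_p+\zeta z^+$. The first property holds for small $\zeta>0$.

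For the second, let $R$ be determined by the views of $E'\cup F'$, and let $p\notin E'\times F'$. By (b), $R_j(w_p)=0$ for all $j<j(R)$. Hence, for small $\zeta$, both $R(z_0)$ and $R(z_p)$ have the sign of $R_{j(R)}(w)$. The number of remaining indices is $|E'||F'|\le d^2$. ∎

### 3.2. The Arrangement

The set $P\subset\mathbb Z^7$ is now placed in the dual plane. Define $m=3K+3$ directions $\xi_1,\dots,\xi_m\in\mathbb Z^7$ as follows.

* $\xi_1$ is the unit vector of the second coordinate of $\gamma$.
* $\xi_2$ is the unit vector of the second coordinate of $\alpha$.
* $\xi_3$ is the unit vector of $\nu$.
* The others are the vectors $(1,j)$, $0\le j<K$, in the coordinate planes of $\alpha$, $\beta$ and $\gamma$. These are said to have *type* $\alpha$, $\beta$ and $\gamma$, respectively.

Let $\pi:\mathbb R^7\to\mathbb R^2$ be a linear map whose 14 entries are algebraically independent over $\mathbb Q$. For $1\le k\le m$, put
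$$L_k(v)=\det(v,\pi\xi_k),\qquad\Lambda_k=L_k(\pi P).$$

**Lemma 3.2.** *The forms $L_1,\dots,L_m$ are pairwise linearly independent. For $p,p'\in P$, the equality $L_k(\pi p)=L_k(\pi p')$ holds exactly when $p-p'$ is a multiple of $\xi_k$. If $L_k(v)\in\Lambda_k$ for $k=1,2,3$, then $v\in\pi P$.*

*Proof.* Write $[\xi,\xi']=\det(\pi\xi,\pi\xi')$. For linearly independent rational vectors this is a nonzero polynomial in the entries of $\pi$. The first two statements follow.

For the third, let $L_k(v)=L_k(\pi p_k)$ with $p_k\in P$. Then $v=\pi(p_1+\lambda\xi_1)$ for some real $\lambda$, and $[p_1-p_k,\xi_k]+\lambda[\xi_1,\xi_k]=0$ for $k=2,3$. Therefore
$$[p_1-p_2,\xi_2]\,[\xi_1,\xi_3]=[p_1-p_3,\xi_3]\,[\xi_1,\xi_2],$$
and this is an identity of polynomials. The generic determinant $[\xi_1,\xi_2]$ is irreducible and does not divide $[\xi_1,\xi_3]$. It thus divides the quadratic form $[p_1-p_2,\xi_2]$, so $\lambda$ is rational.

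The rational vector $p=p_1+\lambda\xi_1$ then differs from $p_2$ by a multiple of $\xi_2$. Each coordinate of $p$ equals that of $p_1$ or that of $p_2$, so $p\in P$. ∎

In particular, $L_k=\rho_kL_1+\sigma_kL_2$ with $\rho_k\sigma_k\ne0$ for $k\ge3$.

The functions $\varphi_k$, $k\ge1$, will approximate parabolas. A sum of such parabolas is a quadratic form of rank two, whereas $a^2$ has rank one. The difference is a saddle, which $\varphi_0$ will match along the lines $L_1\in\Lambda_1$.

Let $g>0$ be at most every gap between two elements of the same $\Lambda_k$. Let $\Gamma_0$ be the compact set on which every $L_k$, $k\ge1$, lies within $g$ of the convex hull of $\Lambda_k$. Write $u=L_1$. Completing the square gives
$$\sum_{k\ge2}L_k^2=\kappa u^2+b^2,$$
where $\kappa>0$ and $b$ is a linear form independent of $u$. Choose $M$ so large that

* $M^2\ge4\kappa$,
* $M^2g/16-2M|b|\ge1$ on $\Gamma_0$, and
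* no $L_k$ is a multiple of $Mu+b$.

Put
$$a=Mu+b,\qquad L_0=u+4b/M,\qquad\mu_1=\tfrac34M^2-\kappa,\qquad\mu_k=1\quad(k\ge2).$$
In the coordinates $(a,b)$, all of $L_0,\dots,L_m$ have the form required in **Section 2**. Moreover, $\mu_1\ge M^2/2$, $|L_0-u|<g/8$ on $\Gamma_0$, and
$$a^2=\frac{M^2}4(2uL_0-u^2)+\sum_{k\ge1}\mu_kL_k^2.\tag{5}$$

Let $0<r\le g/16$. For $c\in\Lambda_k$, call $[c-r,c+r]$ the *window* of $c$. For $k\ge1$, let $I_k$ be the convex hull of the windows. Let $I_0$ be a compact interval whose interior contains $I_1$ and $L_0(\Gamma_0)$. Then $\Gamma\subset\Gamma_0$, and $\pi P$ lies in the interior of $\Gamma$.

The functions depend on small *parameters*. For $k=1,2$, each $c\in\Lambda_k$ has a displacement $\delta_k(c)$, and we write $\hat c=c+\delta_k(c)$. For $k\ge3$, each $c\in\Lambda_k$ has two numbers $A_k(c)$ and $B_k(c)$. On the window of $c$, set
$$\varphi_k(\tau)=\begin{cases}\mu_k\big(2\hat c\tau-\hat c^2+\tfrac g2|\tau-\hat c|\big),&k=1,2,\\[2pt]2c\tau-c^2+A_k(c)(\tau-c)+B_k(c),&k\ge3,\end{cases}$$
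and interpolate linearly between windows. Also set
$$\varphi_0(\tau)=\frac{M^2}4\max_{c\in\Lambda_1}(2\hat c\tau-\hat c^2).$$

For $p\in P$, evaluate the parameters of each $k$ at $c=L_k(\pi p)$, and define
$$H_p=\sum_{k\ge3}\big(A_k\Delta_k+B_k-\Delta_k^2\big),\qquad\Delta_k=\rho_k\delta_1+\sigma_k\delta_2.\tag{6}$$

**Lemma 3.3.** *The number $r$ can be fixed so that, for all sufficiently small parameters, the slope of each $\varphi_k$ increases strictly at every interior knot, and $\min_\Gamma H=\min_{p\in P}H_p$.*

*Proof.* Suppose first that all parameters are zero. For $k\ge1$, the function $\varphi_k/\mu_k$ has slope $2c$, or slopes $2c\pm g/2$, on the window of $c$. Between the windows of consecutive $c<c'$ it has slope $c+c'$. These slopes increase strictly, as do those of $\varphi_0$. This persists for small parameters.

By (5), $H=\psi_0+\sum_{k\ge1}\mu_k\psi_k$, where
$$\psi_0=\varphi_0(L_0)-\frac{M^2}4(2uL_0-u^2),\qquad\psi_k=\frac{\varphi_k(L_k)}{\mu_k}-L_k^2.$$
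For every $c\in\Lambda_1$, and for any parameters,
$$\psi_0\ge-\frac{M^2}4(u-\hat c)^2-2Mb(u-\hat c),\tag{7}$$
with equality when $\hat c$ is the displaced value nearest to $L_0$.

Keep the parameters at zero, and let $\ell_k$ be the distance from $L_k(v)$ to $\Lambda_k$. For $k\ge3$, $\psi_k$ equals $-\ell_k^2$ on a window. Between windows it equals $-r^2+(L_k-c-r)(c'-r-L_k)$. Hence
$$\psi_k\ge-\ell_k^2\quad\text{and}\quad\psi_k\ge g\ell_k/8-gr\qquad(k\ge3).$$
For $k=1,2$, the two expressions increase by $g\ell_k/2$ and $gr/2$, respectively, and
$$\psi_k\ge\ell_k^2/2+g\ell_k/8\qquad(k=1,2).$$
Indeed, this holds on the windows because $r\le g/16$. It holds at the midpoint of a gap of length $g'\ge g$, because there $\psi_k\ge g'^2/4-g'r\ge3g'^2/16$. It holds in between because the left side is concave and the right side is convex.

With (7) and the choice of $M$, this gives $\psi_0+\mu_1\psi_1\ge\ell_1$. Consequently, on $\Gamma$,
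$$H\ge\ell_1+\frac g8\ell_2-\sum_{k\ge3}\ell_k^2\qquad\text{and}\qquad H\ge\ell_1+\frac g8\sum_{k\ge2}\ell_k-mgr.$$
The first bound is positive on a punctured neighborhood of each $\pi p$, and these neighborhoods do not depend on $r$. On the rest of $\Gamma_0$, the sum $\sum_k\ell_k$ is bounded away from zero, by **Lemma 3.2** and compactness. Fix $r$ so small that the second bound is positive there. Then, for zero parameters, $H$ vanishes on $\pi P$ and is positive on the rest of $\Gamma$.

Now allow small parameters, and use $(L_1,L_2)$ as coordinates. Let $c_k=L_k(\pi p)$. On a small fixed rectangle around $\pi p$, every $L_k$ with $k\ge1$ stays in its window, and (7) is an equality for $c=c_1$. There
$$H=\frac{\mu_1g}2|L_1-\hat c_1|+\frac g2|L_2-\hat c_2|+J,$$
where $J$ is a quadratic polynomial that depends continuously on the parameters.

For zero parameters, the partial derivatives of $J$ at $\pi p$ are $-2Mb$ and $0$. Their absolute values are less than $\mu_1g/2$ and $g/2$. If the rectangle and the parameters are small enough, these inequalities hold throughout the rectangle. The minimum of $H$ on the rectangle is then attained where $L_1=\hat c_1$ and $L_2=\hat c_2$. At that point $\psi_0=\psi_1=\psi_2=0$ and $L_k-c_k=\Delta_k$, so $H=H_p$.

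As the parameters tend to zero, every $H_p$ tends to zero, while $H$ stays above a positive constant outside the rectangles. ∎

The lattice lines of direction $\xi_k$ that meet $P$ number $h^6$ for $k\le3$, and at most $(j+1)h^6$ for a direction $(1,j)$. The total number of knots is therefore at most
$$(h^6+1)+6h^6+2h^6+3K(K+1)h^6\le28d^2h^6.\tag{8}$$

### 3.3. The Transformation

An input $z=(X,Y,U,V)$ of the slack problem is now converted into parameters. By **Lemma 3.2**, a function on $P$ that is constant along the direction $\xi_k$ may be regarded as a function on $\Lambda_k$.

Fix a linear rule that splits each member of $C_E$ into a sum of functions, one constant along each direction of type $\alpha$ or $\beta$. Applying the rule to every $V(\cdot,f)$ gives $V=\sum_kV_k$. Splitting every $U(e,\cdot)$ in the same way gives $U=\sum_kU_k$, over the directions of type $\gamma$. The value $V_k(e,f)$ is a linear function of the view of $f$, and $U_k(e,f)$ is a linear function of the view of $e$.

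Introduce a positive variable $s_e$ for each $e\in E$, a positive variable $t_f$ for each $f\in F$, and a small $\varepsilon>0$. Put
$$\kappa_1=2\sum_{k\ge3}\rho_k\sigma_k,\qquad\kappa_2=\sum_{k\ge3}\sigma_k^2.$$
Let $\iota_k$ be $1$ for one chosen direction of type $\alpha$, and $0$ for all the others. Abbreviating $X(\alpha,\nu)$ to $X$ and $Y(\beta,\gamma)$ to $Y$, set
$$\delta_1=\varepsilon^3s_e(1+\varepsilon X),\qquad\delta_2=\varepsilon t_f,$$
and define the remaining parameters by the table.

| Direction | $A_k$ | $B_k$ |
|---|---|---|
| $k=3$ | $-\varepsilon^3s_eY/\sigma_3$ | $0$ |
| type $\gamma$ | $\varepsilon^4s_eU_k/\sigma_k$ | $0$ |
| type $\alpha$ or $\beta$ | $\delta_2\big(\varepsilon V_k+\iota_k(Y+\kappa_1)\big)/\rho_k$ | $-\sigma_kA_k\delta_2+\iota_k\kappa_2\delta_2^2$ |

Each parameter is constant along its own direction $\xi_k$, as required.

Let $n\ge28d^2h^6$. Let $\Phi(z,s,t,\varepsilon,\theta)\in\mathbb R^{3n}$ be the input given by (2). By (8) there are at most $n$ points. If there are fewer, one point is replaced by copies that share its weight equally.

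A polynomial in $z,s,t,\varepsilon,\theta,\theta^{-1}$ is said to have *order at most $j$* if its expansion in monomials of $s,t,\varepsilon,\theta$ has two properties:

* every monomial has degree at most $j$ in $(s,t)$;
* the coefficient of each monomial is determined by the views of the blocks whose variables occur in that monomial.

Linear combinations preserve a bound on the order, and the bounds add under multiplication.

**Lemma 3.4.** *Every coordinate of $\Phi$ is given by a polynomial of order at most $2$. Fix positive $s,t$ and a point $z$ with $\min q_z\ne0$. If $\varepsilon$, and then $\theta$, is sufficiently small, the weights of $\Phi$ are positive and $\mathrm{OPT}(\Phi)-1$ has the sign of $\min q_z$.*

*Proof.* The number $Y(\beta,\gamma)$ belongs to the views of both $e$ and $f$. Hence the $\delta_k$ and $A_k$ have order at most $1$, and the $B_k$ have order at most $2$.

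The windows and the intervals $I_k$ do not depend on the parameters. The moving knots are the values $\hat c$ and, for $\varphi_0$, the midpoints of consecutive values $\hat c$. So every knot, slope and end value of a $\varphi_k$ is a fixed linear combination of $1$, the parameters, and the squares of the displacements. The first statement follows from (1) and (2).

For the second, consider (6) as $\varepsilon\to0$. The three rows of the table contribute to $\sum_k(A_k\Delta_k+B_k)$ the amounts
$$-\varepsilon^4s_et_fY+O(\varepsilon^6),\qquad\varepsilon^5s_et_fU+O(\varepsilon^7),\qquad\delta_1\delta_2(Y+\varepsilon V+\kappa_1)+\kappa_2\delta_2^2.$$
Also, $\sum_k\Delta_k^2=\kappa_1\delta_1\delta_2+\kappa_2\delta_2^2+O(\varepsilon^6)$. Therefore
$$\begin{aligned}H_p&=\varepsilon^4s_et_f\big[(1+\varepsilon X)(Y+\varepsilon V)-Y+\varepsilon U\big]+O(\varepsilon^6)\\&=\varepsilon^5s_et_f\,q_z(p)+O(\varepsilon^6).\end{aligned}$$
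All parameters tend to zero with $\varepsilon$, so **Lemma 3.3** and **Lemma 2.2** complete the proof. ∎

### 3.4. The Decision Tree Bound

The variables $s_e$ and $t_f$ do not affect the answer. They may therefore be given widely different magnitudes, so that one monomial decides the outcome of each test.

**Lemma 3.5.** *Let $n\ge28d^2h^6$. For every finite family of polynomials of degree at most $d$ on $\mathbb R^{3n}$, there are inputs $S_0$ and $S_p$ $(p\in P)$ with*
$$\mathrm{OPT}(S_p)<1<\mathrm{OPT}(S_0),$$
*such that each polynomial has different signs at $S_0$ and $S_p$ for at most $d^2$ indices $p$.*

*Proof.* Let $Q$ belong to the family. If $Q\circ\Phi$ is identically zero, then $Q$ vanishes on all the inputs constructed below.

Otherwise, expand $Q\circ\Phi$ in the variables $\theta,\varepsilon,s,t$, listed in this order. Let $R_Q$ be the coefficient of the leading term, a nonzero polynomial on $Z$. By **Lemma 3.4**, $Q\circ\Phi$ has order at most $2d=K$. Thus $R_Q$ is local.

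Apply **Lemma 3.1** to the polynomials $R_Q$, obtaining $z_0$ and the $z_p$. Choose $s$ and $t$, then $\varepsilon$, and then $\theta$, using the same values for all these finitely many points $z$. The values can be chosen so that **Lemma 3.4** applies at each $z$, and so that $Q\circ\Phi$ has the sign of $R_Q(z)$ whenever $R_Q(z)\ne0$. Take $S_0$ and $S_p$ to be the images of $z_0$ and $z_p$ under $\Phi$. ∎

Apply **Lemma 3.5** to all the polynomials of a tree for Problem 1.2. Each of the $h^7$ inputs $S_p$ must leave the path followed by $S_0$, and at most $d^2$ of them leave at any one node.

For a randomized tree with error probability at most $1/3$, apply the lemma to the polynomials of all its trees together. Each $S_p$ then leaves the path of $S_0$ with probability at least $1/3$. The main result follows.

**Theorem 3.1.** *Let $n\ge28d^2$ and $h=\lfloor(n/(28d^2))^{1/6}\rfloor$. Every algebraic decision tree of degree $d$ that solves Problem 1.2 on all real inputs of $n$ points has depth at least*
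$$h^7/d^2=\Omega\big(n^{7/6}/d^{13/3}\big).$$
*Every randomized tree of degree $d$ with error probability at most $1/3$ makes at least $h^7/(3d^2)$ tests in expectation on some input.*

**Corollary 3.1.** *For every fixed degree, depth $\Omega(n^{7/6})$ is also required, on real inputs, for each of the following tasks.*

1. *Solving Problem 1.1 by naming two distinct input points on an optimal line.*
2. *Solving Problem 1.2 only on inputs where a given nonzero polynomial does not vanish, for example on inputs with no three collinear points.*
3. *Deciding whether $n$ unweighted points in $\mathbb R^3$ have total distance less than one from some plane.*

*Proof.* (1) Once the two points are known, $n$ tests of degree $2$ locate all the points relative to their line. After squaring and clearing the denominator, one test of degree $6$ compares the value of that line with $1$.

(2) Choose a vector at which the highest-degree homogeneous part of the given polynomial is nonzero. Add $\theta_0$ times this vector to $\Phi$, where $\theta_0$ is a new variable, listed first and chosen last. For small $\theta_0>0$ the given polynomial is nonzero at all the constructed inputs. The orders are unchanged and $\mathrm{OPT}$ is continuous, so the proof of **Lemma 3.5** applies.

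(3) Replace each weighted point by the two points $\pm\frac{w_i}2(x_i,y_i,1/\theta_0)$. By symmetry and the triangle inequality, some optimal plane passes through the origin. The optimal value is therefore
$$\min\Big\{\sum_iw_i|u_1x_i+u_2y_i+c|\ :\ u_1^2+u_2^2+\theta_0^2c^2=1\Big\}.$$
This is at most $\mathrm{OPT}(S)$, so $c$ stays bounded at a minimizer. Hence the value tends to $\mathrm{OPT}(S)$ as $\theta_0\to0$. The new coordinates have order at most $4$, and the proof of **Lemma 3.5** applies with $2d$ in place of $d$. If an odd number of points is required, add the origin. ∎

## 4. Conclusion

For trees of any sufficiently large fixed degree, the complexity of the weighted orthogonal $L_1$ problem now lies between $\Omega(n^{7/6})$ and $O(n^2)$. In this model the $\Omega(n\log n)$ bound of [14] thus falls short by a polynomial factor. The lower bound comes from the single path followed by $S_0$, so it already applies to verifying that no line has value below the threshold.

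Some restriction on the degree is necessary. With tests of arbitrary degree, Grigoriev's method [9] finds the signs of polynomially many bounded-degree polynomials in $3n$ variables using $O(n\log n)$ branchings. Applying it first to the orientations of all triples, and then to the values of the candidate lines, solves Problem 1.2. By **Theorem 3.1**, any tree of such depth must have degree at least $n^{1/26-o(1)}$.

The planar construction depends on the weights. The unweighted algorithm of [14] runs within a polylogarithmic factor of the maximum size of a median-belt. A bound $n^{1+c}$ with $c>0$ for the unweighted planar problem would therefore contradict the near-linear bound on halving lines conjectured in [5]. Finding the true exponent of the weighted problem remains open.
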